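\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Optimal null controls of a one-dimensional artificial advection-diffusion problem:\\ a boundary maximum principle and transfer to the half-line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An advection-diffusion equation on a half-line, controlled at its outflow end, is truncated by an artificial boundary condition of order $N$. We ask what the null control of least $L^2$ norm of the truncated system does to the original equation. For $L^2$ data supported in the truncated domain, we prove that the final state is at most three times the initial state in norm. It tends to zero when the viscosity $\eps$ tends to zero, when the control time tends to zero, or when $N$ tends to infinity, although the cost of the control may blow up. For times shorter than the crossing time, the worst relative error is equivalent to an explicit multiple of $\eps^{N+1/4}$. The proofs rest on a maximum principle: for nonnegative data and $N=1$, the optimally controlled solution at the artificial boundary lies between zero and the uncontrolled solution.
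\end{abstract}

\tableofcontents

\section*{Introduction}

\paragraph{The original problem and the artificial problem}
Let $\eps,T,L>0$. We consider the control system
\[
(P_v)\quad\left\{\begin{array}{ll}
U_t+U_x-\eps U_{xx}=0&\text{in }(0,T)\times(-\infty,0),\\
\eps(U_t+U_x)=v&\text{on }(0,T)\times\{0\},\\
U(0,\cdot)=u_0&\text{in }(-\infty,0),
\end{array}\right.
\]
with $u_0$ supported in $[-L,0]$. For the purpose of computation, the half-line is cut at $x=-L$ and $(P_v)$ is replaced by
\[
(S^N_v)\quad\left\{\begin{array}{ll}
u_t+u_x-\eps u_{xx}=0&\text{in }(0,T)\times(-L,0),\\
\eps(u_t+u_x)=v&\text{on }(0,T)\times\{0\},\\
\big(\eps(\partial_t-\partial_x)+1\big)^Nu=0&\text{on }(0,T)\times\{-L\},\\
u(0,\cdot)=u_0&\text{in }(-L,0).
\end{array}\right.
\]
For $N=1$ these are the artificial boundary conditions of Halpern \cite[Section 6]{H}. For $N\ge2$ the condition at $-L$ is the inflow counterpart of her conditions of higher order. It involves $N-1$ auxiliary scalar unknowns, which start from zero (see Appendix~\ref{app}).

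A \emph{null control} is a function $v\in L^2(0,T)$ for which the whole state of $(S^N_v)$, auxiliary unknowns included, vanishes at time $T$. The \emph{optimal} null control, or HUM control, is the one of least $L^2$ norm.

Cornilleau and Guerrero \cite{CG1} proved that $(S^1_v)$ is null controllable in any time, and that the cost decays exponentially as $\eps\to0$ if $T/L$ is large. They later showed that the cost is at least $Ce^{k/\eps}$ for small $\eps$ if $T<L$ \cite[Theorem 2]{CG2}. For Dirichlet conditions such questions go back to Coron and Guerrero \cite{CoG}, and the exact threshold times were recently found by Koike and Laheurte \cite{KL}.

These works measure the size of the control. Since $(S^N_v)$ is only a substitute for $(P_v)$, there is another question to ask:
\begin{center}
\emph{does the optimal null control of the artificial problem work for the original problem?}
\end{center}
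There are reasons to doubt it. Null controllability fails on a half-line (Micu and Zuazua \cite{MZ}), so the control has to exploit the spurious reflection at $-L$. A perturbation argument multiplies the truncation error by the norm of the control, which can be very large. The closest result we know, due to Seelmann and Veseli\'c \cite{SV}, passes from bounded to unbounded domains when the null controls converge, whereas here they diverge. We have not found the question in the literature. We show that its answer is positive in every control time.

\paragraph{Main results}
As in \cite{CG1}, the state space $X$ of $(S^1_v)$ is the completion of the smooth functions for the norm $(\|u\|_{L^2(-L,0)}^2+\eps|u(0)|^2+\eps|u(-L)|^2)^{1/2}$. Its elements consist of an $L^2$ function and two boundary values, and we write $u_0\ge0$ if all three are nonnegative. Our first result says that, however large the control is, the solution stays small at the artificial boundary.

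\begin{theorem}\label{thm:max}
Let $N=1$, $\eps,T,L>0$ and $u_0\in X$ with $u_0\ge0$. Let $u$ be the solution of $(S^1_v)$ for the optimal null control, and $u^{\rm free}$ the solution for $v=0$. Then
\begin{align*}
0\le u(t,-L)&\le u^{\rm free}(t,-L)&&\text{for }0\le t\le T,\\
u(T-t,-L)&\le u(t,-L)&&\text{for }0\le t\le T/2 .
\end{align*}
\end{theorem}

\begin{remark}
The solution cannot stay nonnegative in the whole interval unless $u_0=0$, since the strong maximum principle would prevent it from vanishing at time $T$. The trace at the uncontrolled end is a \emph{flat output}. Martin, Rosier and Rouchon \cite{MRR} construct null controls by multiplying the free trace by a chosen cut-off function. Theorem~\ref{thm:max} shows that minimizing the $L^2$ norm also produces a cut-off with values in $[0,1]$.
\end{remark}

In the remaining statements $u_0\in L^2(-L,0)$ is extended by zero to the half-line, and its boundary components are zero. We set $\|U\|_Y^2:=\|U\|^2_{L^2(-\infty,0)}+\eps|U(0)|^2$.

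\begin{theorem}\label{thm:transfer}
Let $N\ge1$, $\eps,T,L>0$ and $0\le d<L$. Let $u_0\in L^2(-L,0)$ vanish on $(-L,-L+d)$, and let $v$ be its optimal null control for $(S^N_v)$. Then the solution of $(P_v)$ satisfies
\[
\|U(T)\|_Y\le3\exp\Big(-\max\Big\{\frac d\eps,\ \frac{d^2}{4\eps T},\ 2\sqrt{\frac{Nd}{\eps}}\Big\}\Big)\,\|u_0\|_{L^2}.
\]
Moreover, for every $u_0\in L^2(-L,0)$, $\|U(T)\|_Y\to0$ in each of the limits $\eps\to0$, $T\to0$ and $N\to\infty$, the other parameters being fixed.
\end{theorem}

For vanishing viscosity we can compute the worst error. Let $\mathcal E(\eps)$ be the supremum of $\|U(T)\|_Y$ over $\|u_0\|_{L^2(-L,0)}\le1$, where $v$ is always the optimal null control of $u_0$ for $(S^N_v)$.

\begin{theorem}\label{thm:sharp}
Fix $N\ge1$ and $T,L>0$, and let $\kappa_N:=2^{-N-5/4}\big(\Gamma(2N+\frac12)/\pi\big)^{1/2}$. Then
\[
\lim_{\eps\to0}\Big(\frac T\eps\Big)^{N+1/4}\mathcal E(\eps)=
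\begin{cases}\kappa_N&\text{if }T<L,\\ \kappa_N/\sqrt2&\text{if }T=L,\\ 0&\text{if }T>L.\end{cases}
\]
\end{theorem}

\begin{remark}
For the system of \cite{CG1} and $T<L$, the cost is thus exponentially large, while the error in the original problem is of exact order $\eps^{5/4}$. The proof shows that the leading part of the error is a derivative of a Gaussian, emitted from $x=-L$ at $t=0$ and carried by the flow. It leaves the domain at time $L$.
\end{remark}

Finally, none of the errors above can be zero for a nonzero datum, and the controls also blow up in the two other limits. The first assertion below is of the same kind as the results of \cite{MZ}.

\begin{proposition}\label{prop:no}
Let $0\ne u_0\in L^2(-L,0)$. No $v\in L^2(0,T)$ gives $U(T)=0$. The $L^2$ norm of the optimal null control of $u_0$ for $(S^N_v)$ tends to infinity as $N\to\infty$ and as $T\to0$, the other parameters being fixed.
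\end{proposition}

Section~\ref{sec:basic} gives the spectral description of the two systems. The maximum principle is proved in Section~\ref{sec:max}, in a form valid for all $N$. In Section~\ref{sec:half} we express $U(T)$ through the flat output and deduce the other results.

\medskip
\noindent\textbf{Notations:} Data and controls are real. For a function or a measure $g$ on $[0,\infty)$, $\hat g(s)=\int e^{-st}\,dg(t)$ is its Laplace transform. Controls are extended by zero. A zero ``of order $n$'' has multiplicity at least $n$.

\section{Basic properties of the two systems}\label{sec:basic}

\subsection{Scaling and spectrum}
We put
\[
\ell:=\frac L{2\eps},\qquad\tau:=\frac T{4\eps},\qquad w(t,y):=e^yu(4\eps t,-2\eps y),\qquad f(t):=2v(4\eps t).
\]
Then $(S^N_v)$ becomes
\begin{equation}\label{eq:w}
\left\{\begin{array}{ll}
w_t+w-w_{yy}=0&\text{in }(0,\tau)\times(0,\ell),\\
\frac12w_t+w-w_y=f&\text{at }y=0,\\
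(1+\partial_y)^{2N}w=0&\text{at }y=\ell .
\end{array}\right.
\end{equation}
With $z^2=1+s$, define
\[
\Psi_k(s,y):=\frac{(1+z)^ke^{zy}-(1-z)^ke^{-zy}}{4z},\qquad\psi:=\Psi_2,\qquad D(s):=\Psi_{2N+2}(s,\ell).
\]
These functions are even in $z$, so they are entire in $s$, of order at most $1/2$. We have
\[
\psi_{yy}=z^2\psi,\quad\psi(s,0)=1,\quad\psi_y(s,0)=1+\tfrac s2,\quad D(s)=(1+\partial_y)^{2N}\psi(s,\ell).
\]
For $k\ge2$ and $y\ge0$, $\Psi_k$ does not vanish if $\operatorname{Re}z>0$ or $z=0$, and
\begin{equation}\label{eq:sine}
\Psi_k(-1-\xi^2,y)=\frac{(1+\xi^2)^{k/2}}{2\xi}\sin(\xi y+k\arctan\xi).
\end{equation}
Hence the zeros of $D$ are simple. They are the numbers $-\lambda_j$, where
\[
\lambda_j=1+\xi_j^2,\qquad\ell\xi_j+(2N+2)\arctan\xi_j=j\pi,\qquad j\ge1 .
\]
In particular $\xi_j\ge j\pi/(\ell+2N+2)$. The phase in \eqref{eq:sine} increases with $k$ and $y$. By Hadamard's theorem we thus have, for $0\le y\le\ell$,
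\begin{equation}\label{eq:prod}
D(s)=4^Ne^\ell\prod_{j\ge1}\Big(1+\frac s{\lambda_j}\Big),\qquad
\psi(s,y)=e^y\prod_{j\ge1}\Big(1+\frac s{\mu_j(y)}\Big),\qquad\mu_j(y)\ge\lambda_j,
\end{equation}
with $\mu_j(0)=\infty$.

For real $z>0$ and even $k$, the factor $1-\big(\frac{1-z}{1+z}\big)^ke^{-2zy}$ is nondecreasing in $k$ and $y$. Therefore, for $s>-1$ and $z=\sqrt{1+s}$,
\begin{equation}\label{eq:ratio}
0<\frac{\psi(s,y)}{D(s)}\le\frac{e^{-z(\ell-y)}}{(1+z)^{2N}},\qquad\text{and in particular}\qquad D(s)\ge e^{z\ell}.
\end{equation}

\subsection{The moment problem}
System \eqref{eq:w} is governed by a self-adjoint operator with compact resolvent. Its eigenvalues are the $\lambda_j$, and its eigenvectors have interior part $\psi(-\lambda_j,\cdot)$ (Appendix~\ref{app}). We encode the initial state by
\[
d\sigma:=w_0\,dy+\tfrac12w_0(0)\delta_0+\tfrac1{2N}w_0(\ell)\delta_\ell,\qquad F(s):=\int_{[0,\ell]}\psi(s,y)\,d\sigma(y).
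\]
The scalar product $a_j$ of the state with the $j$th eigenvector solves $a_j'+\lambda_ja_j=f$, $a_j(0)=F(-\lambda_j)$. So $f$ is a null control if and only if
\begin{equation}\label{eq:mom}
\hat f(-\lambda_j)=-F(-\lambda_j)\qquad\text{for all }j\ge1 .
\end{equation}
Let $\Pi$ be the orthogonal projection of $L^2(0,\tau)$ onto the closed span of the $e^{\lambda_jt}$. The optimal null control is the image under $\Pi$ of any null control, and it depends linearly on $\sigma$. To solve \eqref{eq:mom} we use the method of Fattorini and Russell \cite{FR}. A rough bound will be enough.

\begin{lemma}\label{lem:bio}
There are $K>0$ and $q_j\in L^2(0,\tau)$ with $\hat q_j(-\lambda_i)=\delta_{ij}$ and $\|q_j\|_{L^2}\le Ke^{-\lambda_j\tau/2}$. The series $-\sum_jF(-\lambda_j)q_j$ converges to a null control. If $\ell\ge1$, its norm is at most $\exp(C\ell^{3/2})\,|\sigma|([0,\ell])$, where $C$ depends only on $N$ and $\tau/\ell$.
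\end{lemma}

\begin{proof}
Take $\chi\ge0$ of Gevrey class $4/3$, supported in $[0,1]$, symmetric about $1/2$ and of integral $1$. Then $|\hat\chi(i\omega)|\le Ce^{-c|\omega|^{3/4}}$, and $\hat\chi(-r)\ge e^{r/2}$ for real $r$ by Jensen's inequality. Set
\[
\hat q_j(s):=\frac{D(s)\,\hat\chi(\tau s)}{(s+\lambda_j)\,D'(-\lambda_j)\,\hat\chi(-\tau\lambda_j)} .
\]
By \eqref{eq:sine}, $|D'(-\lambda_j)|\ge\ell/4$. Also
\[
|D(s)|\le D(|s|)\le(2+\sqrt{|s|})^{2N+2}e^{\ell(1+\sqrt{|s|})}.
\]
The Paley--Wiener and Plancherel theorems give $q_j\in L^2(0,\tau)$ with the stated bound. If $\tau/\ell$ is fixed and $\ell\ge1$, then $\ell\sqrt\omega-\frac c2(\tau\omega)^{3/4}\le C\ell^{3/2}$ for all $\omega\ge0$, so $K\le\exp(C\ell^{3/2})$. Finally, \eqref{eq:sine} gives $|\psi(-\lambda_j,y)|\le(\ell+2)\lambda_j$. We sum over $j$ using the lower bound on $\xi_j$.
\end{proof}

\subsection{The problem on the half-line}
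The function $W(t,y):=e^yU(4\eps t,-2\eps y)$ solves the first two equations of \eqref{eq:w} for $y>0$. That problem is self-adjoint in $L^2([0,\infty),dy+\frac12\delta_0)$, and its solution, multiplied by $e^{-y}$, gives the unique finite energy solution of $(P_v)$. Its resolvent kernel is
\[
2(1+z)^{-2}\,\psi(s,\min(y,y'))\,e^{-z\max(y,y')},\qquad\operatorname{Re}z>0 .
\]
Write $\lambda=1+\xi^2$. By Stone's formula, the scalar product with $\psi(-\lambda,\cdot)$ defines a unitary transform onto $L^2\big((0,\infty),\frac{8\xi^2}{\pi\lambda^2}d\xi\big)$, which turns the generator into multiplication by $-\lambda$. If $u_0\in L^2(-L,0)$, the transform of $W(0)$ is $F(-\lambda)$. Duhamel's formula then gives
\begin{equation}\label{eq:W}
W(\tau,y)=\int_0^\infty e^{-\lambda\tau}(F+\hat f)(-\lambda)\,\psi(-\lambda,y)\,\frac{8\xi^2}{\pi\lambda^2}\,d\xi .
\end{equation}

\section{Maximum principle for the optimal control}\label{sec:max}

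This section is devoted to the following statement, which holds for every $N\ge1$.

\begin{theorem}\label{thm:h}
Assume $\sigma\ge0$ and let $f$ be the optimal null control in time $\tau$. There are finite positive measures $h_0$ on $[0,\infty)$ and $h$ on $[0,\tau]$ such that
\[
D(s)\hat h_0(s)=F(s)\quad(s>-1),\qquad D(s)\hat h(s)=F(s)+\hat f(s)\quad(s\in\mathbb C).
\]
They satisfy $h\le h_0$. Moreover, if $\phi\in\mathcal C([0,\tau])$ and $\phi(\tau-t)\le\phi(t)$ on $[0,\tau/2]$, then
\begin{equation}\label{eq:refl}
\int\phi(\tau-t)\,dh(t)\le\int\phi(t)\,dh(t).
\end{equation}
\end{theorem}

The proof has two steps.
\begin{itemize}
\item[-] With finitely many modes, $h$ is a two-point Hermite interpolant by exponentials. For a family of elementary data, we prove the inequalities by counting zeros.
\item[-] Using \eqref{eq:prod}, we approximate every nonnegative datum by nonnegative combinations of elementary data, and pass to the limit.
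\end{itemize}
Zero counting is the classical tool of total positivity \cite{K}. The factorization used in the second step is known from the study of hitting times of diffusions \cite{Ke}.

\paragraph{Finitely many modes}
Recall that a nonzero combination of $m$ distinct real exponentials has at most $m-1$ real zeros, counted with multiplicity. Hermite interpolation with $m$ conditions therefore has a unique solution in their span.

For a nonempty set $J\subset\{1,\dots,n\}$, let $e_J$ be the combination of the $e^{-\lambda_jt}$, $j\in J$, with $\hat e_J(s)=\prod_{j\in J}(s+\lambda_j)^{-1}$. Let $V_n$ be the span of the $e^{\pm\lambda_jt}$, $j\le n$.

\begin{lemma}\label{lem:finite}
Let $\lambda_1,\dots,\lambda_n$ be any distinct positive numbers. Let $b_J\in V_n$ be such that $b_J-e_J$ has a zero of order $n$ at $0$ and $b_J$ has a zero of order $n$ at $\tau$. Then
\[
0\le b_J\le e_J\ \text{ on }[0,\tau],\qquad b_J(\tau-t)\le b_J(t)\ \text{ on }[0,\tau/2].
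\]
\end{lemma}

\begin{proof}
After relabelling, $J=\{1,\dots,k\}$. Write $e=e_J$. As a convolution of $k$ exponentials, $e$ is positive on $(0,\infty)$, and $e(t)\sim t^{k-1}/(k-1)!$ at $0$.

For $0\le r\le n$, let $g_r$ be the combination of the $e^{-\lambda_jt}$, $j\le n$, and the $e^{\lambda_jt}$, $j\le r$, such that $g_r-e$ has a zero of order $n$ at $0$ and $g_r$ has a zero of order $r$ at $\tau$. Thus $g_0=e$ and $g_n=b_J$.

\begin{itemize}
\item \emph{The function $g_r$ is positive on $(0,\tau)$, and its multiplicity at $\tau$ is exactly $r$.} This is clear for $r=0$, so let $r\ge1$. Put
\[
p_0:=g_r,\qquad p_i:=(\partial_t+\lambda_i)p_{i-1}\quad(1\le i\le k).
\]
If $p_k$ were identically zero, $g_r$ and $e$ would solve the same equation of order $k$ with the same Cauchy data, contradicting $g_r(\tau)=0<e(\tau)$. So no $p_i$ is identically zero. Let $Z_i$ be the number of zeros of $p_i$ in $(0,\tau]$, with multiplicity.

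We apply Rolle's theorem to $e^{\lambda_{i+1}t}p_i$. For $i\le k-2$ we have $p_i(0)=0$, which gives $Z_{i+1}\ge Z_i$. At the last step, $Z_k\ge Z_{k-1}-1$. Hence $Z_0\le Z_k+1$.

On the other hand, $p_k$ is a combination of $n+r-k$ exponentials. It has a zero of order $n-k$ at $0$, because $\prod_{i\le k}(\partial_t+\lambda_i)e=0$. Hence $Z_k\le r-1$, and $Z_0\le r$. Since $g_r\sim e$ at $0$, the claim follows.

\item \emph{Upper bound.} For $r<n$, the difference $g_r-g_{r+1}$ is a combination of $n+r+1$ exponentials. By the first point it is equivalent to $g_r$ at $\tau$, so it is positive just before $\tau$. It has $n$ zeros at $0$ and $r$ at $\tau$, hence no other. Thus $e=g_0\ge g_1\ge\dots\ge g_n\ge0$ on $[0,\tau]$.

\item \emph{Reflection.} For $k\le m\le n$, let $b^m\in V_m$ be the function of the lemma with $m$ in place of $n$, and set $o_m(t):=b^m(t)-b^m(\tau-t)$. Then $o_m\in V_m$ is odd about $\tau/2$, and $o_m=e+O(t^m)$ at $0$.

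The function $o_k$ has $k-1$ zeros at each endpoint and one at $\tau/2$. Since $\dim V_k=2k$, it has no other, so it is positive on $(0,\tau/2)$. Next, as $t\to0$,
\[
(o_{m+1}-o_m)(t)=(e-b^m)(t)+b^m(\tau-t)+O(t^{m+1})=ct^m+O(t^{m+1}),
\]
and $c>0$ by the two preceding points. This element of $V_{m+1}$ has $m$ zeros at each endpoint and one at $\tau/2$, hence no other. It is therefore positive on $(0,\tau/2)$. By induction, so is $o_n$.\qedhere
\end{itemize}
\end{proof}

\paragraph{Passage to the limit}
\begin{proof}[Proof of Theorem~\ref{thm:h}]
We truncate the products \eqref{eq:prod}:
\[
D_n(s):=D(0)\prod_{j\le n}\Big(1+\frac s{\lambda_j}\Big),\qquad
F_n(s):=\int e^y\prod_{j\le n-1}\Big(1+\frac s{\mu_j(y)}\Big)d\sigma(y).
\]
Then $D_n\to D$ and $F_n\to F$ pointwise, and $|F_n(s)|\le CD(|s|)$ with $C$ independent of $n$. For $\mu\ge\lambda$, both coefficients in
\[
\frac{1+s/\mu}{1+s/\lambda}=\frac\lambda\mu+\Big(1-\frac\lambda\mu\Big)\frac\lambda{s+\lambda}
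\]
are nonnegative. Expanding the product and integrating, we get
\[
F_n/D_n=\sum_Jc_J\,\hat e_J,\qquad c_J\ge0,
\]
where $J$ runs over the subsets of $\{1,\dots,n\}$ that contain $n$. Define
\[
h_{0,n}:=\sum_Jc_Je_J\ \text{ on }(0,\infty),\qquad h_n:=\sum_Jc_Jb_J\ \text{ and }\ f_n:=D_n(\partial_t)h_n\ \text{ on }(0,\tau),
\]
the last two being extended by zero.

We integrate by parts in $\hat f_n$. There is no boundary term at $\tau$. The terms at $0$ are the same as for $h_{0,n}$, which solves $D_n(\partial_t)h_{0,n}=0$. Therefore
\[
D_n\hat h_n-\hat f_n=D_n\hat h_{0,n}=F_n,
\]
first for $s>0$. The identity $D_n\hat h_n-\hat f_n=F_n$ extends to $\mathbb C$, so $\hat f_n(-\lambda_j)=-F_n(-\lambda_j)$ for $j\le n$. Since $h_n\in V_n$, the function $f_n$ lies in the span of the $e^{\lambda_jt}$, $j\le n$. If $\Pi_n$ is the orthogonal projection onto this span, we conclude that
\[
f_n=-\Pi_n\sum_{j\le n}F_n(-\lambda_j)q_j .
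\]
By Lemma~\ref{lem:bio}, $\sum_jD(\lambda_j)\|q_j\|_{L^2}<\infty$. Dominated convergence and the strong convergence $\Pi_n\to\Pi$ give $f_n\to-\Pi\sum_jF(-\lambda_j)q_j=f$ in $L^2(0,\tau)$.

Thus $\hat h_{0,n}\to F/D$ and $\hat h_n\to(F+\hat f)/D$ on $(-1,\infty)$. Now, if the Laplace transforms of positive measures converge on a half-line, the measures converge vaguely to a measure whose transform is the limit \cite[XIII.1, Theorem 2a]{Fe}. This provides $h_0$ and $h$, and the identity for $\hat h$ extends to $\mathbb C$ by analyticity. By Lemma~\ref{lem:finite}, $0\le h_n\le h_{0,n}$ and
\[
\int_0^\tau\big(\phi(t)-\phi(\tau-t)\big)h_n(t)\,dt=\int_0^{\tau/2}\big(\phi(t)-\phi(\tau-t)\big)\big(h_n(t)-h_n(\tau-t)\big)dt\ge0 .
\]
These inequalities pass to the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Let $N=1$. Take the Laplace transform of \eqref{eq:w}, multiply by $\psi(s,\cdot)$ and integrate twice by parts. This gives $\frac12D(s)\hat w(s,\ell)=F(s)+\hat f(s)$ for $s>0$. Hence $2h$ and $2h_0$ have as densities the traces at $y=\ell$ of the controlled and the free solution. These traces are continuous in time, because the solutions are continuous with values in $X$. Theorem~\ref{thm:h}, applied to all $\phi\ge0$ supported in $[0,\tau/2]$, gives the pointwise inequalities.
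\end{proof}

\begin{remark}
If the control acts at $x=-L$, as in \cite[Remark 1]{CG1}, the function $e^{-y}u(4\eps t,2\eps y-L)$ solves the same system \eqref{eq:w}. So Theorem~\ref{thm:max} holds for that problem too, with traces taken at $x=0$.
\end{remark}

\begin{remark}
The proof uses only product formulas like \eqref{eq:prod}, with positive prefactors and $\mu_j\ge\lambda_j>0$, and a biorthogonal family with $\sum_jD(\lambda_j)\|q_j\|_{L^2}<\infty$. It therefore applies to $w_t=(aw_y)_y-bw$, with smooth $a(y),b(y)>0$, a flux control at $0$ and a Neumann condition at $\ell$. There the $\mu_j(y)$ are the Neumann--Dirichlet eigenvalues on $(0,y)$, the min-max principle gives $\mu_j(y)\ge\lambda_j$, and \cite{FR} provides the $q_j$.
\end{remark}

\section{Control of the original problem}\label{sec:half}

In this section $u_0\in L^2(-L,0)$ and, until Section~\ref{sec:no}, $f$ is its optimal null control. We set
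\[
p(y):=u_0(-2\eps y),\qquad R(y):=U(T,-2\eps y),\qquad\|R\|_*^2:=\|R\|_{L^2(0,\infty)}^2+\tfrac12|R(0)|^2 .
\]
Then $d\sigma=e^yp\,dy$ and $\|U(T)\|_Y/\|u_0\|_{L^2}=\|R\|_*/\|p\|_{L^2}$.

\subsection{A formula for the final state}
Applying Theorem~\ref{thm:h} to the positive and negative parts of $p$, we define signed measures $h_0$ and $h$ by linearity. We also introduce the entire function
\[
\theta(\lambda):=e^{-\ell}\int e^{-\lambda(\tau-t)}\,dh(t).
\]
A superscript $\sharp$ marks the objects attached to $|p|$. By Theorem~\ref{thm:h},
\[
|h|\le h^\sharp\le h_0^\sharp,\qquad|h_0-h|\le h_0^\sharp-h^\sharp,\qquad|\theta(\lambda)|\le\theta^\sharp(\operatorname{Re}\lambda).
\]
By \eqref{eq:ratio}, for $s>-1$ and $z=\sqrt{1+s}$,
\begin{equation}\label{eq:h0}
e^{-\ell}\,\hat h_0^\sharp(s)\le(1+z)^{-2N}\int_0^\ell e^{-(1+z)(\ell-y)}|p(y)|\,dy .
\end{equation}

\begin{lemma}\label{lem:tail}
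Let $f_1$ be the optimal null control of $|p|$ in time $\tau/2$. For $\lambda\ge1$,
\[
\theta^\sharp(\lambda)\le\|p\|_{L^2}\,e^{-\lambda\tau/2}+\|f_1\|_{L^2}\,e^{-\ell\sqrt\lambda}.
\]
\end{lemma}

\begin{proof}
Let $h_1$ be the measure given by Theorem~\ref{thm:h} for $|p|$ in time $\tau/2$. It is carried by $[0,\tau/2]$ and $0\le h_1\le h_0^\sharp$. So \eqref{eq:h0} gives
\[
e^{-\ell}\int e^{-\lambda(\tau-t)}dh_1\le\|p\|_{L^2}e^{-\lambda\tau/2}.
\]
The function
\[
G(\lambda):=\int_0^\tau e^{-\lambda(\tau-t)}(f^\sharp-f_1)\,dt=D(-\lambda)\int e^{-\lambda(\tau-t)}\,d(h^\sharp-h_1)
\]
belongs to the Hardy space $H^2$ of the right half-plane. Its norm is at most $\|f_1\|_{L^2}$, since $f^\sharp=\Pi f_1$. It vanishes at the $\lambda_j$, so division by the Blaschke product $D(-\lambda)/D(\lambda)$ preserves this norm. Hence, for $\lambda>0$,
\[
D(\lambda)\Big|\int e^{-\lambda(\tau-t)}\,d(h^\sharp-h_1)\Big|\le\frac{\|f_1\|_{L^2}}{\sqrt{2\lambda}} .
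\]
We conclude with \eqref{eq:ratio}.
\end{proof}

For a function $\Theta$ on $\R$ we write $\|\Theta\|_2^2:=\frac1{2\pi}\int_\R|\Theta|^2$.

\begin{proposition}\label{prop:rep}
With $\Theta(\eta):=\eta^{2N}\theta(\eta^2+2i\eta)$, we have
\begin{equation}\label{eq:rep}
R(y)=\frac{(-1)^N}{2\pi}\int_\R\Theta(\eta)\,e^{i\eta\ell}\Big[e^{-i\eta y}-\Big(\frac{i\eta}{2-i\eta}\Big)^2e^{-2y+i\eta y}\Big]d\eta .
\end{equation}
For any $\Theta\in L^1\cap L^2(\R)$, the right-hand side has $\|\cdot\|_*$ norm at most $3\|\Theta\|_2$.
\end{proposition}

\begin{proof}
We have $e^{-\lambda\tau}(F+\hat f)(-\lambda)=e^\ell D(-\lambda)\theta(\lambda)$. With $\alpha=\arctan\xi$ and $\lambda=1+\xi^2$, formulas \eqref{eq:W} and \eqref{eq:sine} give
\begin{align*}
R(y)&=\frac{2e^{\ell-y}}\pi\int_0^\infty\lambda^N\sin\big(\xi\ell+(2N+2)\alpha\big)\sin(\xi y+2\alpha)\,\theta(\lambda)\,d\xi\\
&=\frac{e^{\ell-y}}{2\pi}\int_\R(1+i\xi)^{2N}\Big[e^{i\xi(\ell-y)}-\Big(\frac{1+i\xi}{1-i\xi}\Big)^2e^{i\xi(\ell+y)}\Big]\theta(1+\xi^2)\,d\xi .
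\end{align*}
The integrand is holomorphic in the strip $0\le\operatorname{Im}\xi\le1$. It decays exponentially there by Lemma~\ref{lem:tail}, since $\operatorname{Re}(1+\xi^2)\ge(\operatorname{Re}\xi)^2$. Moving the contour to $\xi=\eta+i$ gives \eqref{eq:rep}.

By Plancherel's theorem, each of the two terms in \eqref{eq:rep} has $L^2(0,\infty)$ norm at most $\|\Theta\|_2$. At $y=0$ the bracket equals $4(1-i\eta)/(2-i\eta)^2$, whose squared $\|\cdot\|_2$ norm is $5/2$. So $\|R\|_*^2\le(4+\frac54)\|\Theta\|_2^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:transfer}}
Let $\delta:=d/(2\eps)$, so that $p=0$ on $(\ell-\delta,\ell)$. Fix $s\ge0$ and put $z:=\sqrt{1+s+\eta^2}$. We use \eqref{eq:refl} with $\phi(t)=e^{-\eta^2t}$, and then $h^\sharp\le h^\sharp_0$:
\[
e^\ell\theta^\sharp(\eta^2)\le\int_{[0,\tau]} e^{-\eta^2t}\,dh^\sharp\le e^{s\tau}\,\hat h_0^\sharp(\eta^2+s).
\]
Moreover
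\[
\frac{|\eta|}{1+z}\le\Big(\frac{z-1}{z+1}\Big)^{1/2}\le e^{-1/z}.
\]
Together with \eqref{eq:h0}, this gives
\[
|\Theta(\eta)|\le\exp\Big(s\tau-(1+z)\delta-\frac{2N}z\Big)\int_0^{\ell-\delta}e^{-|\eta|r}\,|p(\ell-\delta-r)|\,dr .
\]
The Laplace transform has norm $\sqrt\pi$ on $L^2(0,\infty)$, by Hilbert's inequality. So the last integral has $\|\cdot\|_2$ norm at most $\|p\|_{L^2}$. It remains to bound the exponent uniformly in $\eta$.
\begin{itemize}
\item For $s=0$, it is at most $-2\delta=-d/\eps$, and also at most $-2\sqrt{2N\delta}=-2\sqrt{Nd/\eps}$.
\item For $s=\delta^2/(4\tau^2)$ we have $z\ge\delta/(2\tau)$, so it is at most $-\delta^2/(4\tau)=-d^2/(4\eps T)$.
\end{itemize}
Proposition~\ref{prop:rep} now gives the estimate of the theorem.

Taking $d=0$, we see that the linear maps $u_0\mapsto U(T)$ have norm at most $3$. In each of the three limits they tend to zero on data that vanish near $-L$. Such data are dense in $L^2(-L,0)$, and the last assertion follows.\qed

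\subsection{Proof of Theorem \ref{thm:sharp}}
Here $\ell\to\infty$, while $N$ and $\tau/\ell=T/(2L)$ are fixed. We assume $\|p\|_{L^2}\le1$, and all estimates are uniform in $p$. Since $|\sigma|([0,\ell])\le e^\ell$, Lemma~\ref{lem:bio} bounds the norms of $f^\sharp$ and $f_1$ by $\exp(C\ell^{3/2})$. From \eqref{eq:h0} at $s=-1/2$,
\begin{equation}\label{eq:expmom}
e^{-\ell}\int e^{t/2}\,dh_0^\sharp\le1 .
\end{equation}
Set
\[
a:=e^{-\ell}\hat h_0(0)=4^{-N}\int_0^\ell e^{-2(\ell-y)}p(y)\,dy .
\]
By the Cauchy--Schwarz inequality and its equality case, $\sup_p|a|\to4^{-N}/2$.

\begin{itemize}
\item \emph{The control hardly changes the mass of $h_0$.} Let $g:=h_0^\sharp-h^\sharp\ge0$ and $s:=\ell^{3/2}$. By \eqref{eq:ratio},
\[
\hat g(s)=-\hat f^\sharp(s)/D(s)\le\exp(C\ell^{3/2}-\ell^{7/4}).
\]
Splitting at $t_1:=\ell^{1/4}/2$ and using \eqref{eq:expmom}, we get
\[
e^{-\ell}g([0,\infty))\le e^{st_1}\hat g(s)+e^{-t_1/2}\longrightarrow0 .
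\]
Hence $e^{-\ell}\hat h(0)=a+o(1)$.

\item \emph{Asymptotics of $\Theta$.} Let $\lambda=\eta^2+2i\eta$. If $|\eta|\le1/2$, then $|e^{\lambda t}-1|\le C|\eta|e^{t/2}$. The first point and \eqref{eq:expmom} give
\[
\theta(\lambda)=e^{-\lambda\tau}\big(a+o(1)+O(|\eta|)\big).
\]
If $1/2\le|\eta|\le\ell$, then $|\theta(\lambda)|\le\theta^\sharp(1/4)\le e^{-\tau/4}$ by \eqref{eq:expmom}. If $|\eta|\ge\ell$, Lemma~\ref{lem:tail} gives
\[
|\theta(\lambda)|\le e^{-\eta^2\tau/2}+\exp(C\ell^{3/2}-\ell|\eta|).
\]
So the range $|\eta|\ge1/2$ makes an exponentially small contribution to $\|\Theta\|_2$. With $\Theta_0(\eta):=a\,\eta^{2N}e^{-\tau(\eta^2+2i\eta)}$, we obtain
\[
\|\Theta-\Theta_0\|_2=o(\tau^{-N-1/4}),\qquad\|\Theta_0\|_2^2=\frac{a^2\,\Gamma(2N+\frac12)}{2\pi(2\tau)^{2N+1/2}} .
\]

\item \emph{Conclusion.} By Proposition~\ref{prop:rep}, we may replace $\Theta$ by $\Theta_0$ in \eqref{eq:rep}, at the price of an error $o(\tau^{-N-1/4})$ in $\|\cdot\|_*$. After this replacement, the value at $y=0$ is $O(\tau^{-N-1/2})$, and the second term has $L^2$ norm $O(\tau^{-N-5/4})$. The first term is
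\[
a\,\gamma^{(2N)}(\ell-2\tau-y),\qquad\gamma(y):=(4\pi\tau)^{-1/2}e^{-y^2/(4\tau)} .
\]
Its norm in $L^2(\R)$ is $\|\Theta_0\|_2$. It is even about the point $\ell-2\tau=(L-T)/(2\eps)$ and has width of order $\eps^{-1/2}$. So the proportion of its squared norm lying in $\{y>0\}$ tends to $1$, $\frac12$ or $0$, according as $T<L$, $T=L$ or $T>L$.
\end{itemize}
We take the supremum over $p$. Since $2\tau=T/(2\eps)$, the constant for $T<L$ is
\[
\frac{4^{-N}}2\,2^{N+1/4}\Big(\frac{\Gamma(2N+\frac12)}{2\pi}\Big)^{1/2}=\kappa_N ,
\]
and the theorem follows.\qed

\subsection{Proof of Proposition \ref{prop:no}}\label{sec:no}
Suppose that some $f\in L^2(0,\tau)$ gives $U(T)=0$. By \eqref{eq:W}, $F+\hat f=0$ on $(-\infty,-1)$, hence on $\mathbb C$. So $F$, which has order at most $1/2$, is bounded and square integrable on the imaginary axis. By the Phragm\'en--Lindel\"of and Liouville theorems it is constant, hence zero. Since $F(-\lambda)$ is the unitary transform of $W(0)$, we get $u_0=0$, a contradiction.

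If the optimal controls were bounded along a sequence $N\to\infty$, a weak limit of them would give $U(T)=0$ by Theorem~\ref{thm:transfer}, which we have just excluded. If they were bounded along a sequence $T\to0$, Duhamel's formula would give $U(T)\to u_0$, whereas $U(T)\to0$ by Theorem~\ref{thm:transfer}.\qed

\section*{Conclusion and open problems}

The exact null controllability of $(S^N_v)$ is created by the truncation, yet its optimal controls are good approximate controls for the original equation. The reason is that they never increase the flat output of a nonnegative datum.

We have found the exact worst-case error only for vanishing viscosity and $T\le L$. We do not claim that the exponents in Theorem~\ref{thm:transfer} are optimal, and the true rate as $N\to\infty$ is open. It would also be interesting to know whether Theorem~\ref{thm:max} holds for controls of least $L^q$ norm, $q\ne2$, and whether Theorem~\ref{thm:transfer} has an analogue for the strips of \cite{CG2}.

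\appendix
\section{On the boundary condition of order $N$}\label{app}

Assume first that $w_0$ vanishes near $\ell$. There $\hat w$ is a combination of $e^{\pm zy}$, and the last equation of \eqref{eq:w} reads $P\hat w+Q\hat w_y=0$, where
\[
P(s):=\frac{(1+z)^{2N}+(1-z)^{2N}}2,\qquad Q(s):=\frac{(1+z)^{2N}-(1-z)^{2N}}{2z}.
\]
These polynomials in $s$ have no common zero, since $P\pm zQ=(1\pm z)^{2N}$. Put $\beta_k:=\cos^2\frac{k\pi}{2N}$ and $\rho:=\frac{1-z}{1+z}$. The identity
\[
\frac{1+\rho^{2N}}{1-\rho^{2N}}=\frac1{2N}\sum_{k=0}^{2N-1}\frac{1-\rho^2}{1-2\rho\cos(k\pi/N)+\rho^2}
\]
gives
\[
\frac{P(s)}{Q(s)}=\frac{s+2}{2N}+\frac1N\sum_{k=1}^{N-1}\frac{1+s}{1+\beta_ks}.
\]
The condition at $y=\ell$ is therefore equivalent to the system
\[
w_y+\frac{w_t+2w}{2N}+\frac1N\sum_{k=1}^{N-1}(r_k'+r_k)=0,\qquad\beta_kr_k'+r_k=w(t,\ell),\qquad r_k(0)=0 .
\]
We take this as its definition for general data. For $N=1$ it is the condition of \cite{CG1}.

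Equip the states $(w,w(0),w(\ell),r_1,\dots,r_{N-1})\in L^2(0,\ell)\times\R^{N+1}$ with the squared norm
\[
\int_0^\ell w^2+\frac12w(0)^2+\frac1{2N}w(\ell)^2+\frac1N\sum_k(1-\beta_k)r_k^2 .
\]
An integration by parts shows that \eqref{eq:w}, with $f=0$, is the evolution associated with the closed quadratic form
\[
\int_0^\ell(w_y^2+w^2)+w(0)^2+w(\ell)^2+\frac1N\sum_k\frac{1-\beta_k}{\beta_k}\big(w(\ell)-r_k\big)^2
\]
on $H^1(0,\ell)\times\R^{N-1}$. The corresponding operator is self-adjoint with compact resolvent, and $f$ acts through a bounded control operator. So solutions exist, are unique, and are continuous in time with values in the state space.

By the condition at $y=0$, the interior part of an eigenvector with eigenvalue $\lambda$ is $c\,\psi(-\lambda,\cdot)$ for some constant $c$.
\begin{itemize}
\item If $\lambda\beta_k\ne1$ for all $k$, then $r_k=w(\ell)/(1-\lambda\beta_k)$. The remaining condition is $w_y+(P/Q)(-\lambda)\,w=0$ at $\ell$.
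\item If $\lambda\beta_k=1$ for one $k$, that is $Q(-\lambda)=0$, the condition is $w(\ell)=0$. The other auxiliary unknowns then vanish, and $r_k=Nw_y(\ell)/(\lambda-1)$.
\end{itemize}
In both cases $c$ determines the eigenvector, and $\lambda$ is an eigenvalue exactly when $(P\psi+Q\psi_y)(-\lambda,\ell)=D(-\lambda)$ vanishes.

\end{document}
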